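# A Sharp Threshold for Block Selection by Matching Pursuit in Generic Dictionaries of Large Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— Coherence conditions guarantee that Matching Pursuit stays inside the correct blocks of a dictionary for only a few active blocks, while experiments show success for many more. We locate the true transition for generic blocks of large rank. The blocks are fully redundant, of rank K in dimension d, and asymptotically free, as independent random subspaces are. Their number is subexponential in K, the signal is isotropic in the span of m of them, and K → ∞ with m fixed and d/K → R. For every m < R, the first m steps find all the correct blocks. What follows is governed by an explicit number m\*(R) ~ (2 ln 2/3)R ≈ 0.462R. Above it, a wrong block is selected within a bounded number of steps. Below it, provided R exceeds an absolute constant, only correct blocks are selected until any prescribed accuracy is reached. These statements hold with probability tending to one. We also compute the limiting residual energy at every correct step, and its exact exponential rate of decay.**

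## I. Introduction

Matching Pursuit (MP) [1] is the simplest algorithm for sparse approximation. It never orthogonalizes, so it keeps returning to atoms that it has already used, and every return is a new occasion to make a mistake. For incoherent dictionaries and very sparse signals no mistake occurs [2], [3]. Peotta and Vandergheynst [4] extended this fact to unions of mutually incoherent blocks, each of which may be arbitrarily redundant.

They also measured how pessimistic such guarantees are. In one experiment their theorem covers two active blocks, while MP almost always succeeds with eleven. They recorded two events: that all correct blocks are found before any wrong one, and that only correct blocks are selected. They closed by asking for an analysis closer to these observations. Coherence cannot provide it. For a highly redundant dictionary of blocks of rank $K$ in dimension $d$, the spectral coherence condition of [5] allows only of order $\sqrt{d/K}$ active blocks, by the Welch-type bound in [6].

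Average-case results beyond this range are known for Orthogonal Matching Pursuit [7], [8], for multichannel thresholding and orthogonal pursuit [9], and for convex methods [10], [11]. The closest argument is that of Tropp and Gilbert [7], who use the independence of the wrong atoms from the correct trajectory. Applied to MP with large random blocks, and combined with the smallest singular value of the active subdictionary, it gives success up to about $d/(4K)$ blocks. To locate a transition one must know the actual residuals of MP. The existing sharp analyses of these residuals concern worst-case dictionaries [12], [13].

We compute the residuals exactly in the limit of large rank, for generic fully redundant blocks and isotropic signals. With $d/K\to R$ and subexponentially many blocks, the two events of [4] have different thresholds. The first holds for every number $m<R$ of active blocks. For large $R$, the second, understood up to any fixed accuracy, has its threshold at

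$$m_*(R)=1+\frac{\ln\big(4(R-1)/R\big)}{\ln\big(R(R-1)/(R-2)^2\big)}=\frac{2\ln 2}{3}\,R+O(1). \tag{1}$$

Between $m_*(R)$ and $R$, MP finds the right blocks and then leaves them.

The proof starts from the standard representation of free projections on reduced words [14]. The new observation is that MP then reduces to a queue with Bernoulli arrivals and one service every $m$ steps.

Section II gives the definitions and the limiting model. Section III solves the model and proves correct selection below the threshold. Section IV gives the rate of convergence and the converse. Section V presents examples, including a sharp criterion for exponentially many random blocks.

## II. Asymptotically Free Block Dictionaries

Let $V_1,\dots,V_N\subset\mathbb R^d$ be subspaces of dimension $K$, with orthogonal projections $P_i$. The $i$-th block consists of all unit vectors of $V_i$. This is the case of full redundancy in [4]. MP starts from $r_0=f$ and sets

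$$r_{n+1}=r_n-P_ir_n,\qquad i\in\arg\max_j\|P_jr_n\|,$$

with ties broken arbitrarily.

We consider sequences of dictionaries with $K\to\infty$ and $d/K\to R$, and a fixed integer $m$ with $2\le m<R$. Put

$$p=\frac1R,\qquad \gamma=\frac{p}{1-p},\qquad Y_i=\frac{P_i-p\,\mathrm{Id}}{\sqrt{p(1-p)}} .$$

*Definition 1:* The sequence is *asymptotically free* if, for every fixed $\ell\ge1$,

$$\max\; d^{-1}\big|\operatorname{tr}(Y_{i_1}\cdots Y_{i_\ell})\big|\to0,$$

where the maximum is over index sequences in which neighbours differ.

*Definition 2:* Let $I$ be a set of $m$ blocks, called *correct*, and let $\Pi$ be the projection onto their span. An *isotropic signal* is $f=\Pi\xi$, with $\xi\sim\mathcal N(0,\mathrm{Id}/d)$.

Thus the direction of $f$ is uniform in the span. In Sections II–IV we assume the following.

**(A)** The dictionaries are asymptotically free, $m<N=e^{o(K)}$, and $f$ is isotropic on an arbitrary set $I$ of $m$ blocks.

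"With high probability" (w.h.p.) refers to the signal and means with probability tending to one. We label the correct blocks $1,\dots,m$.

A *word* is a finite sequence of letters from $\{1,\dots,m\}$ in which neighbours differ. The empty word $\varnothing$ is allowed. Give a word $w$ the weight $\pi(w)=\gamma^{|w|}$. The total weight is

$$Z=1+\frac{m\gamma}{1-(m-1)\gamma}=\frac1{1-mp}.$$

For each letter $i$, the pairs $\{w,wi\}$, with $w$ not ending in $i$, partition the words. Let $T_i$ replace both values of a function $h$ on each such pair by $(1-p)h(w)+p\,h(wi)$. This is an orthogonal projection of $L^2(\pi)$. It preserves the mean, and

$$\|h-T_ih\|^2=p\sum_{w\text{ not ending in }i}\pi(w)\,\big(h(w)-h(wi)\big)^2. \tag{2}$$

The function $h_0=\mathbf 1_{\{\varnothing\}}-(1-mp)$ has mean zero and $\|h_0\|^2=mp$.

*Lemma 1:* Assume (A), and fix $n$ and $\eta>0$. W.h.p. the following holds for all $l\le n$ and all $i_1,\dots,i_l\in I$. Let

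$$r=(\mathrm{Id}-P_{i_l})\cdots(\mathrm{Id}-P_{i_1})f,\qquad h=T_{i_l}\cdots T_{i_1}h_0 .$$

Then, with errors at most $\eta$,

$$\|r\|^2\approx\|h\|^2,\qquad \|P_ir\|^2\approx\|h-T_ih\|^2\ \ (i\in I),\qquad \|P_jr\|^2\approx p\|h\|^2\ \ (j\notin I).$$

*Proof of Lemma 1.* Give matrices the inner product $\langle A,B\rangle=d^{-1}\operatorname{tr}(A^TB)$, with norm $\|\cdot\|_2$. Set $Y_\varnothing=\mathrm{Id}$ and $Y_{wi}=Y_iY_w$. Since $Y_i^2-\mathrm{Id}$ is a multiple of $Y_i$, Definition 1 and induction on the length give $\langle Y_w,Y_{w'}\rangle\to\delta_{ww'}$. For finitely supported $h$ let

$$X(h)=\sum_w(-\sqrt\gamma)^{|w|}h(w)Y_w .$$

Then $\|X(h)\|_2\to\|h\|$. From $P_iY_i=\gamma^{-1/2}P_i$ we obtain the exact identity

$$(\mathrm{Id}-P_i)X(h)=X(T_ih).$$

Uniformly in $j\notin I$ we have $\langle X(h),Y_jX(h)\rangle\to0$, and hence $\|P_jX(h)\|_2^2\to p\|h\|^2$.

Next let $Q=\mathrm{Id}-\Pi$ and $q=d^{-1}\operatorname{tr}Q\ge1-mK/d$. Since $Y_iQ=-\sqrt\gamma\,Q$ for $i\in I$,

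$$\|Q-qX(\mathbf 1_{|w|\le L})\|_2^2=q-q^2\,\pi\{|w|\le L\}+o(1).$$

The left side is nonnegative for every $L$, so $\limsup q\le1/Z=1-mp$. Therefore $q\to1-mp$, and the left side tends to zero when $K\to\infty$ and then $L\to\infty$. In this sense $\Pi$ is approximated by $X(h_0\mathbf 1_{|w|\le L})$.

All operators involved are contractions. Hence the three quantities in the lemma have the stated limits in expectation, uniformly in $j$. Each has the form $\|B\xi\|^2$ with $B$ a contraction. By Gaussian concentration it deviates from its mean by more than $\eta/2$ with probability at most $2e^{-c(\eta)d}$. A union bound over $O(N)$ events completes the proof. □

## III. Exact Block Selection

We first define the numbers that describe the trajectory.

*Definition 3:* Let $u(e)=0$ for integers $e\le0$, and

$$u(e)=\gamma\Big(\mathbf 1_{e\le m}+\sum_{j=1}^{m-1}u(e-j)\Big),\qquad e\ge1. \tag{3}$$

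Let $S_l$ be the number of successes in the first $l$ of a sequence of independent trials with success probability $p$. For $n=tm+\tau$ with $0\le\tau<m$, and for $k\ge0$, set

$$c_k=\frac{u(\tau+1+km)}{\gamma},$$

$$y_n(k)=\mathbb P\big(S_n=t-k,\ \text{ and } S_l\le\lfloor (l-1)/m\rfloor\text{ for }1\le l\le n\big).$$

Finally set

$$s_n=p\sum_{k\ge0}c_k\,y_n(k)^2,\qquad a_0=mp,\qquad a_{n+1}=a_n-s_n. \tag{4}$$

*Theorem 1:* Assume (A), and fix $n$ and $\eta>0$. Then w.h.p.:

1) the first $m$ steps of MP select each correct block exactly once;

2) if the first $n$ selections are correct, they are periodic with period $m$, and the quantities
$$\|r_n\|^2,\qquad \max_{i\in I}\|P_ir_n\|^2,\qquad \|P_jr_n\|^2\ \ (j\notin I)$$
lie within $\eta$ of $a_n$, $s_n$ and $pa_n$ respectively.

*Proof of Theorem 1.* Let $h_n$ result from $h_0$ after $n$ steps in the cyclic order $T_1,\dots,T_m,T_1,\dots$. Let $e(w)$ be the length of the shortest initial segment of the sequence $1,\dots,m,1,\dots$ that contains $w$ as a subsequence, with $e(\varnothing)=0$. The first letter of $w$ increases $e$ by one of $1,\dots,m$. Every later letter increases it by one of $1,\dots,m-1$. Hence $\pi\{w:e(w)=e\}=u(e)$ for $e\ge1$.

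At time $n=tm+\tau$ divide the words into the classes

$$C_k=\{w:\ \tau+(k-1)m<e(w)\le\tau+km\},\qquad k\ge0 .$$

We claim that $h_n$ is constant on each class. This holds at $n=0$, where $C_0=\{\varnothing\}$. Suppose that it holds at time $n$, and write $h_n(k)$ for the value on $C_k$.

The next letter is $i=\tau+1$. If $w\in C_k$ does not end in $i$, then $e(wi)=\tau+1+km$, so $wi\in C_{k+1}$. These words $w$ have total weight $c_k$. Their pairs $\{w,wi\}$ fill the set

$$\{\tau+1+(k-1)m<e\le\tau+1+km\},$$

and on this set $h_{n+1}$ equals $(1-p)h_n(k)+p\,h_n(k+1)$. If $\tau+1<m$, the set is the new $C_k$. If $\tau+1=m$, it is the new $C_{k+1}$ for $k\ge1$, and the new $C_0\cup C_1$ for $k=0$. This proves the claim.

Consider the differences $y(k)=h_n(k)-h_n(k+1)$. Initially they form a unit mass at $k=0$. Each step replaces $y(k)$ by $(1-p)y(k)+p\,y(k+1)$, and every $m$-th step is followed by a shift to the right. This describes a particle that moves left with probability $p$ at each step, is killed at $-1$, and moves right once after every $m$ steps. Therefore

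$$h_n(k)-h_n(k+1)=y_n(k).$$

By (2), $\|h_n-T_ih_n\|^2=s_n$, and so $\|h_n\|^2=a_n$.

We now show that the cyclic order is greedy among the correct blocks. Let $j\ne i$. A pair $\{w,wj\}$ with $w\in C_k$ contributes to (2) only if $wj\in C_{k+1}$, and then it contributes $p\,\pi(w)y_n(k)^2$. Such a word $w$ does not end in $i$, since otherwise $e(w)=\tau+1+(k-1)m$ and $wj\in C_k$. Thus every term of the sum for $j$ also occurs in the sum for $i$.

For $n\ge m$ the comparison is strict. Indeed $y_n(t)=(1-p)^n>0$, and the words with $e(w)=\tau+2+(t-1)m$ contribute for $i$ and for no other letter. For $n<m$, the word $\varnothing$ contributes for $i$ and for none of the letters already used. The unused letters tie with $i$ by symmetry, and a different choice among them only relabels the blocks. Lemma 1 now gives statement 2.

For $n<m$ we have $c_0=(1+\gamma)^n=(1-p)^{-n}$ and $y_n(0)=(1-p)^n$. Hence

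$$s_n=p(1-p)^n,\qquad a_n=(1-p)^n-(1-mp).$$

Since $mp<1$, we get $s_n>pa_n$. With Lemma 1 this proves statement 1. □

Correct selection is thus decided by comparing $s_n$ with $pa_n$. The next theorem settles all these comparisons at once.

*Theorem 2:* There is an absolute constant $R_0$ with the following property. If $R\ge R_0$ and $m<m_*(R)$, then $s_n>pa_n$ for all $n$. Consequently, under (A):

1) for every $\varepsilon>0$, w.h.p. MP selects only correct blocks until $\|r_n\|\le\varepsilon\|f\|$;

2) the total energy removed by wrong blocks, over the entire infinite run, tends to zero in probability.

Let $\gamma_m\in(0,1)$ be the unique solution of

$$(1+\gamma)^m=4(1-\gamma)^{2m-2}.$$

Then $m<m_*(R)$ is equivalent to $\gamma<\gamma_m$. The proof of Theorem 2 rests on a weighted inequality of Hardy type.

*Lemma 2:* There is an $m_0$ such that, for $m\ge m_0$, $0<\gamma\le\gamma_m$, $0\le\tau<m$ and every $x\in\ell^2$,

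$$2\sum_{k\ge1}\sqrt{c_{k+1}/c_k}\;|x_kx_{k+1}|\le(1-\gamma_m)\sum_{k\ge1}x_k^2. \tag{5}$$

*Proof of Lemma 2.*

*Reduction to $\gamma=\gamma_m$.* We use a standard total positivity argument [15]. Write $u_\gamma(e)=\sum_lN_l(e)\gamma^l$, where $N_1=\mathbf 1_{[1,m]}$ and $N_{l+1}=N_l*\mathbf 1_{[1,m-1]}$. Each $N_l$ is log-concave and supported on an interval. So

$$N_l(e)N_l(e'-j)\ge N_l(e')N_l(e-j)\qquad(e<e',\ j\ge0).$$

For $l<l'$, the sequence $N_{l'}$ is a nonnegative combination of right shifts of $N_l$. Hence $N_l(e)N_{l'}(e')\ge N_l(e')N_{l'}(e)$. For $\gamma<\gamma'$ it follows that

$$u_\gamma(e)u_{\gamma'}(e')-u_\gamma(e')u_{\gamma'}(e)=\sum_{l<l'}\big(\gamma^l\gamma'^{\,l'}-\gamma^{l'}\gamma'^{\,l}\big)\big(N_l(e)N_{l'}(e')-N_l(e')N_{l'}(e)\big)\ge0 .$$

Thus $c_{k+1}/c_k$ is nondecreasing in $\gamma$, and we may assume $\gamma=\gamma_m$.

*The weights are nearly geometric.* Put $z=(1+\gamma)/(1-\gamma)^2$ and $E=2/(1-\gamma)$. Then $z^m=E^2$ and $\gamma\sum_{j=1}^{m-1}z^j=1$. By (3), the sequence $v(e)=u(e)z^e$ satisfies

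$$v(e)=\sum_{j=1}^{m-1}\gamma z^j\,v(e-j),\qquad e>m .$$

The tail sums of the weights $\gamma z^j$ are proportional to $z^m-z^j$. Taking first differences in $e$ therefore shows that

$$\bar v=\frac{\sum_{j=1}^{m-1}(z^m-z^j)\,v(e-j)}{\sum_{j=1}^{m-1}(z^m-z^j)}$$

does not depend on $e>m$. Let $\epsilon(e)=v(e)/\bar v-1$. The last two identities give

$$\epsilon(e)=\sum_{j=1}^{m-1}\gamma\Big(z^j-\tfrac23(z^m-z^j)\Big)\epsilon(e-j),\qquad e>m. \tag{6}$$

As $m\to\infty$ we have $m\gamma_m\to\alpha:=\tfrac23\ln2$, and $z^j-4^{j/m}\to0$ uniformly in $j\le m$. The sum of the absolute values of the coefficients in (6) tends to

$$\frac\alpha3\int_0^1|5\cdot4^\sigma-8|\,d\sigma=1+\frac89\ln\frac{16}{25}=0.603\ldots$$

We also need initial values. For $1\le j\le m$, induction in (3) gives

$$u(j)=\gamma(1+\gamma)^{j-1},\qquad u(m+j)=\gamma(1+\gamma)^{j-1}\big[(1+\gamma)^m-1-\gamma j\big].$$

Evaluating $\bar v$ at $e=m+1$, and using $\ln 4=3\alpha$, we find

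$$\frac{\bar v}{\gamma}\to\frac{\int_0^1(4-4^\sigma)\exp(4\alpha(1-\sigma))\,d\sigma}{\int_0^1(4-4^\sigma)\,d\sigma}=\frac3{4\alpha-1}.$$

Consequently $1+\epsilon(m+j)=F(j/m)+o(1)$, uniformly in $1\le j\le m$, where

$$F(\sigma)=\tfrac43(4\alpha-1)\exp(4\alpha\sigma)\,\big(2^{2/3}-1-\alpha\sigma\big).$$

This function is log-concave on $[0,1]$. Its endpoint values are approximately $0.664$ and $0.900$. Its maximum, attained where the last factor equals $1/4$, is approximately $1.090$.

For large $m$ we thus have $|\epsilon(e)|\le0.34$ on $m<e\le2m$, and the coefficients in (6) have absolute sum at most $0.61$. By induction, $\epsilon_k:=\epsilon(\tau+1+km)$ satisfies

$$|\epsilon_k|\le0.34\,(0.61)^{k-1},\qquad k\ge1. \tag{7}$$

Also $c_k=C\,E^{-2k}(1+\epsilon_k)$, with $C>0$ independent of $k$.

*The quadratic form.* It suffices to prove (5) for finitely supported $x\ge0$. Write $x_k=\sqrt{c_k}\,E^{k+1}b_{k+1}$, and set $b_1=0$ and $\delta_k=b_{k+1}-b_k$. The right side of (5) minus the left side equals $CE$ times

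$$2\sum_{k\ge1}(1+\epsilon_k)b_{k+1}\delta_k=\sum_{k\ge1}(1+2\epsilon_k)\delta_k^2+2\sum_{1\le j<k}\epsilon_k\delta_j\delta_k. \tag{8}$$

Here we used the telescoping identity $2\sum b_{k+1}\delta_k=\sum\delta_k^2$.

On the indices $k\ge2$, the matrix of (8) differs from the identity by a matrix with squared Frobenius norm $\sum_{k\ge2}2k\,\epsilon_k^2$. By (7) this is below $0.36$, and $\sum_{k\ge2}\epsilon_k^2<(0.27)^2$. With $D^2=\sum_{k\ge2}\delta_k^2$, the form (8) is therefore at least

$$0.32\,\delta_1^2-0.54\,|\delta_1|D+0.4\,D^2\ge0 .$$

This proves (5). □

*Proof of Theorem 2.* We first check that the left side of (5) is at most $\lambda\sum x_k^2$ for some $\lambda<1-\gamma$. For $m\ge m_0$ this is Lemma 2, because $\gamma<\gamma_m$.

For $m<m_0$, note that (3) gives $u(e+1)\le(1+\gamma)u(e)$ for $e\ge1$. Hence

$$u(e+m)=\gamma\sum_{j=1}^{m-1}u(e+j)\le\big((1+\gamma)^{m_0}-1\big)u(e).$$

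It is then enough to choose $R_0$ so large that $2\sqrt{(1+\gamma)^{m_0}-1}<1-\gamma$ for $R\ge R_0$.

Fix $n$. For a bounded function $g$ that is constant on the classes $C_k$, we have $\|g\|^2=\sum_kc_k\big(g(k)^2+\gamma g(k+1)^2\big)$. Define

$$\mathcal Q(g)=\sum_{k\ge0}c_k\big(g(k)-g(k+1)\big)^2-\|g\|^2=\sum_{k\ge0}c_k\big[(1-\gamma)g(k+1)^2-2g(k)g(k+1)\big].$$

Then $s_n-pa_n=p\,\mathcal Q(h_n)$. Take $g=h_n-h_n(1)$. Since $h_n$ has mean zero,

$$\mathcal Q(h_n)=\mathcal Q(g)+Z\,h_n(1)^2 .$$

Since $g(1)=0$, the bound above, applied to $x_k=\sqrt{c_k}\,g(k+1)$, yields

$$\mathcal Q(g)\ge(1-\gamma-\lambda)\sum_{k\ge1}c_k\,g(k+1)^2 .$$

So $\mathcal Q(h_n)\ge0$. Equality would force $h_n(k)=0$ for all $k\ge1$, and then $h_n=0$ because its mean is zero. This contradicts $y_n(t)>0$. Hence $s_n>pa_n$.

It follows that $a_n\le(1-p)^na_0$. By Theorem 1, any fixed number $n$ of steps is correct w.h.p., which gives statement 1. All later steps together remove at most the energy $\|r_n\|^2$, which gives statement 2. □

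## IV. Rate of Convergence

In this section $R$ is arbitrary, subject to $2\le m<R$. Since $(m-1)\gamma<1$, there is a unique $z>1$ with $\gamma\sum_{j=1}^{m-1}z^j=1$. Set $E=z^{m/2}$. The equation for $z$ gives $z=1-p+pE^2$. Define

$$\theta=\frac{(1-p+pE)^2}{1-p+pE^2}. \tag{9}$$

*Theorem 3:* There are constants $c,C>0$, depending only on $m$ and $R$, such that

$$c\,n^{-3}\,\theta^n\le a_n\le C\,\theta^n,\qquad n\ge1 .$$

*Proof of Theorem 3.* For $e>m$, the number $u(e)z^e$ is an average of its $m-1$ predecessors. It therefore stays between two positive constants. So $c_k\asymp E^{-2k}$, and the indicator of $\bigcup_{l>k}C_l$ has norm $O(E^{-k})$.

Since $h_n$ has mean zero, the triangle inequality gives

$$\|h_n\|\le\|h_n-h_n(0)\|\le C\sum_kE^{-k}y_n(k)\le C\,E^{-t}\,\mathbb E\big[E^{S_n}\big]=C\,E^{-t}(1-p+pE)^n .$$

As $E^2=z^m$, this is the upper bound.

For the lower bound let $n=tm$ with $t\ge1$. The constraints defining $y_n$ say that $S_{jm}<j$ for $1\le j\le t$. We use the ballot theorem [16]: given that $t$ independent, identically distributed nonnegative integer variables have sum $l\le t$, the probability that the $j$-th partial sum is below $j$ for every $j$ is $1-l/t$. Hence

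$$y_n(k)=\frac kt\,\mathbb P(S_n=t-k).$$

By the Cauchy–Schwarz inequality,

$$a_n\ge s_n\ge\frac{c}{t^3}\Big(\sum_{k=1}^tE^{-k}\,\mathbb P(S_n=t-k)\Big)^2=\frac{c}{t^3}\,\theta^n\,\mathbb P(\tilde S\le t-1)^2 .$$

Here $\tilde S$ is binomial with $tm$ trials and success probability $\tilde p=\gamma E/(1+\gamma E)$. The arithmetic–geometric mean inequality gives $1=\gamma\sum_j z^j\ge(m-1)\gamma E$, so $\tilde p\le1/m$. The last probability is thus bounded below, by the central limit theorem. Other values of $n$ follow because $a_n$ decreases. □

For $m=2$, formula (9) gives $\theta=4p(1-p)$. This is the classical limit of the largest squared cosine between two random subspaces. When $R\to\infty$ with $m/R\to\alpha\in(0,1)$, the energy factor for one sweep of $m$ steps satisfies

$$\theta^m\to\exp\big(-\alpha(E-1)^2\big),\qquad\text{where } E>1 \text{ solves } \alpha(E^2-1)=2\ln E .$$

A wrong block always offers the fraction $p$ of the residual energy, which corresponds to $\exp(-\alpha)$ per sweep. The two rates cross at $E=2$, that is, at $\alpha=\tfrac23\ln2$. The same comparison gives the exact converse.

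*Theorem 4:* Assume (A) and $m_*(R)<m<R$. There are $n_0$ and $c>0$, depending only on $m$ and $R$, such that w.h.p. MP selects a wrong block within its first $n_0$ steps. That step removes energy at least $c\|f\|^2$.

*Proof of Theorem 4.* By (9), $\theta>1-p$ holds exactly when $E<2/(1-\gamma)$. Since $z=1-p+pE^2$, this means $z<z_c:=(1+\gamma)/(1-\gamma)^2$, or $\gamma\sum_{j=1}^{m-1}z_c^{\,j}>1$. Summing the series gives $z_c^m>4/(1-\gamma)^2$, which is the condition $m>m_*(R)$.

If $s_n\ge pa_n$ held for all $n$, we would have $a_n\le(1-p)^na_0$, contradicting Theorem 3. So $s_n<pa_n$ for some $n$. By Theorem 1, w.h.p. step $n+1$ is wrong unless an earlier step was. The first wrong step removes energy at least $pa_n-o(1)$, while $\|f\|^2\to mp$ in probability. □

## V. Examples

*Example 1:* Let the subspaces $V_i$ be independent and uniformly distributed. The expected normalized traces in Definition 1 tend to zero [14], [17]. By concentration of measure on the rotation group [18], each deviates from its mean by more than $\eta$ with probability at most $2e^{-c(\eta,\ell,R)d^2}$. For $N=e^{o(K)}$, a union bound shows that the sequence is almost surely asymptotically free. Theorems 1, 2 and 4 then apply to every set $I$ of $m$ blocks.

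The condition $m<R$ in Theorem 1 is sharp in this example. For $m>R$ the correct blocks span $\mathbb R^d$, and $f$ carries no information about $I$.

*Example 2:* The dictionary need not be random. Fix integers $R\ge3$ and $N$. The free product of $N$ cyclic groups of order $R$ is residually finite. It therefore has finite quotients $G$ in which the shortest nontrivial reduced word mapped to the identity is arbitrarily long.

Let $V_i\subset\mathbb R^G$ consist of the functions that are constant on the left cosets of the $i$-th cyclic group. Then $d/K=R$. Each trace in Definition 1 is proportional to a number of reduced words mapped to the identity, so it eventually vanishes. All these blocks contain the constant vector. Their block coherence is one, yet the theorems apply.

For random blocks, the trajectory also gives a sharp criterion when there are exponentially many of them. Let

$$\kappa(m,R)=\inf_{n\ge0}\ s_n/a_n,$$

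which is determined by (3) and (4). For $\rho>0$ let $x_\rho\in(p,1)$ solve

$$J(x):=p\ln\frac px+(1-p)\ln\frac{1-p}{1-x}=\frac{2\rho}{R}.$$

*Theorem 5:* Let the blocks be independent and uniform, with $d/K\to R$ and $(\ln N)/K\to\rho>0$. Let $f$ be isotropic on a fixed set of $m$ blocks, where $2\le m<R$. Probabilities are taken over both the dictionary and the signal.

1) If $x_\rho<\kappa(m,R)$, then for every $\varepsilon>0$, w.h.p. only correct blocks are selected until $\|r_n\|\le\varepsilon\|f\|$.

2) If $x_\rho>\kappa(m,R)$, then w.h.p. a wrong block is selected within a bounded number of steps.

*Proof of Theorem 5.* The first two estimates of Lemma 1 involve only the correct blocks, so they remain valid. Each of the finitely many vectors $r$ in that lemma is independent of the wrong blocks. Given $r$, the ratios $\|P_jr\|^2/\|r\|^2$, $j\notin I$, are independent with law $\mathrm{Beta}(K/2,(d-K)/2)$.

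By Laplace's method, each ratio exceeds $x\in(p,1)$ with probability $\exp(-dJ(x)/2+o(d))$. Their maximum therefore tends to $x_\rho$ in probability. The comparison among correct blocks in the proof of Theorem 1 is unchanged. After $n$ correct steps, the next step is thus w.h.p. correct if $s_n>x_\rho a_n$, and w.h.p. wrong if $s_n<x_\rho a_n$. Both statements follow, since $a_n\to0$ by Theorem 3. □

## VI. Conclusions

For generic fully redundant blocks of large rank and isotropic signals, Matching Pursuit is exactly solvable. With subexponentially many blocks, it finds the active ones whenever they occupy a fraction less than one of the ambient dimension. For large $d/K$, it stays inside them to any prescribed accuracy precisely up to the fraction $\tfrac23\ln2$.

The experiment of [4] has $d/K=100/3$, for which (1) gives $m_*\approx15.5$. This is consistent with the success reported there at $m=11$. The comparison is only indicative, since that experiment used rank three, finitely many atoms per block and an optimized packing.

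Three questions remain open. First, we proved sufficiency only for $R\ge R_0$ and did not compute $R_0$, whereas the converse holds for all $R$. Second, the accuracy is fixed before $K$ grows, so Theorem 2 does not exclude very late wrong selections of vanishing total energy. Third, for signals that are not isotropic the order of selection need not be cyclic, and we do not know whether the threshold is the same.
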